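# HOW MANY MODELS MUST SHARE A QUERY TO CERTIFY AN LLM CASCADE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Running one candidate per query is enough to certify whether an incumbent LLM should be kept, replaced, or backed by a one-stage verifier-triggered cascade. We ask how many candidates must be run on the same query when the cascade may have any number of stages and outcomes are arbitrarily dependent. The answer is governed by the serving price and does not grow with the pool. Suppose each call costs at least a fraction $c$ of the value of a correct answer. An $\varepsilon$-optimal cascade then needs at most about $D=\log(1/\varepsilon)/\log(1/(1-c))$ stages. We prove that certifying one has a sharp threshold at $\alpha D$ candidates per query, for an explicit function $\alpha$ of $c$. It equals $1$ for $c\ge 1/2$ and behaves like $\sqrt{2c}$ as $c\to0$. Below the threshold, no amount of adaptive evaluation suffices. Above it, we determine the exact exponent of the number of queries needed to choose the depth of a given escalation order. For $c$ below about $0.199$, there is a range in which the decision is identifiable but costs a strictly higher power of $1/\varepsilon$ than under full feedback.

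## 1 INTRODUCTION

A verifier-triggered cascade calls models in turn until one of them gives a correct answer. Whether another stage is worth its price depends on the queries that all earlier stages failed. Anonymous (2027) studies how to certify such serving decisions from costly evaluations, with at most one candidate behind the incumbent. That work separates *identifiability* from *information efficiency*. Singleton evaluations determine every utility it considers, so running several candidates on one query can only change the cost of certification.

Longer cascades lose this property. The value of a $d$-stage cascade depends on the probability that $d$ models fail together, which smaller groups of models do not determine. Meanwhile, an evaluator that shadows live traffic may be limited to a few calls on each request. *How many candidates must share a query before a near-optimal cascade can be certified, and how many before certification is cheap?*

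We call the largest number of candidates run on one query the *width* of the evaluation. The answer comes from comparing two exponential rates. An optimal cascade must keep rescuing queries to justify its price, so only about $(1-c)^d$ of the traffic can reach stage $d$. Evaluation of width $r$ determines a $d$-fold failure probability up to about $e^{-d\,g(r/d)}$, where $g$ is a binary relative entropy. We show that the threshold lies exactly where both quantities equal $\varepsilon$.

Our contributions are:

- **A sharp identifiability threshold.** We find the necessary and sufficient width, including its leading constant, for arbitrary pools and arbitrary cascades. For cheap models it is $\sqrt{2/c}\,\log(1/\varepsilon)$, although the relevant depth is $\log(1/\varepsilon)/c$.
- **The exact cost exponent.** At every width above the threshold, we determine the optimal exponent of the number of queries. This result covers a given escalation order in any pool, and all orders in a small pool.
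- **A non-adaptive optimal certifier.** Random subsets and one polynomial estimator attain both limits. The lower bounds allow adaptive choices across queries and within a query.

## 2 RELATED WORK

**Cascades and their evaluation.** Cascades are a standard way to reduce LLM serving cost (Chen et al., 2023; Dekoninck et al., 2025). We take the utility and the observation model from Anonymous (2027), who leaves richer serving policies open. Gan et al. (2020) learn cost-aware cascades of independent arms, and Ghuge et al. (2026) study how to order probes of correlated variables. Simchowitz et al. (2016) use limited independence to show that finding the best subset of dependent arms can require a near-exhaustive search.

**Approximate inclusion–exclusion.** Linial and Nisan (1990) showed that intersections of about $\sqrt d$ events are needed and suffice to approximate the union of $d$ events. For error $\varepsilon$ the order is $\Theta(\sqrt{d\log(1/\varepsilon)})$ (Kahn et al., 1996; Buhrman et al., 1999). A recent preprint (arXiv:2612.23797) treats the adaptive version and applies it to model pool selection, using hard instances for the coverage of a pool. Combined with our truncation lemma, the classical bounds give the order of magnitude of our sufficient width. They do not give its necessity, because an ambiguous failure probability is harmless if every good cascade stops before it matters.

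**Estimation from partial feedback.** Polyanskiy et al. (2017) determine the sample exponent of population recovery when coordinates are erased independently; see also De et al. (2020). That model is always identifiable, and its exponent appears as a small-price limit of ours. Huang and Viola (2022) study the related tradeoff between degree and weight.

We borrow three techniques. Least-squares extrapolation with discrete Chebyshev polynomials is used by Wu and Yang (2018). Complex-analytic estimates are central to the population recovery papers. Turning a dual polynomial into two indistinguishable laws is standard (Bogdanov et al., 2016). Our lower bound places a product of such dual polynomials inside a serving problem without losing anything in the exponent.

## 3 MULTI-STAGE CASCADES AND BOUNDED-WIDTH EVALUATION

### 3.1 SERVING CONFIGURATIONS

A query has correctness outcomes $Y=(Y_B,Y_1,\dots,Y_K)\in\{0,1\}^{K+1}$, with an arbitrary unknown law $p$. Model $j$ has a known *price* $c_j$, which is its serving cost in units of one correct answer. In the notation of Anonymous (2027), $c_j=\eta\kappa_j$. The incumbent has $c_B\in[0,1]$, and every candidate has $c_j\in[c,1]$.

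A *cascade* $\sigma=(\sigma_1,\dots,\sigma_n)$ is a possibly empty sequence of distinct models. Let $s_i$ be the probability that its first $i$ models all fail, with $s_0=1$. Its utility is $1-\mathcal L_p(\sigma)$, where

$$\mathcal L_p(\sigma)=\sum_{i=1}^n c_{\sigma_i}s_{i-1}+s_n. \tag{1}$$

The sequences $(B)$, $(j)$ and $(B,j)$ give the keep, replace and one-stage configurations.

A *ladder* is an ordering of all the models. The configuration set $\Pi$ consists of all prefixes of $J$ given ladders. For $J=1$, the operator chooses only how far to escalate. For $J=(K+1)!$, every cascade is allowed. The *regret* of $\sigma$ is $\mathcal L_p(\sigma)-\min_\Pi\mathcal L_p$.

### 3.2 CERTIFICATION AT WIDTH $r$

In each round, a certifier of *width* $r$ draws a fresh query, sees $Y_B$ for free, and runs at most $r$ candidates on it. Each choice may depend on everything seen so far, including outcomes on the current query. Singleton and paired evaluation have widths $1$ and $2$.

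The certifier stops after $N$ rounds and returns a member of $\Pi$. It is *$(\varepsilon,\delta)$-correct* if, for every $p$, its regret exceeds $\varepsilon$ with probability at most $\delta$. Such a certifier identifies the exact optimum whenever the optimality gap exceeds $\varepsilon$. We measure cost by $\mathbb E_p[N]$. The number of model calls is at most $rN$.

## 4 CHARACTERISTIC EVALUATION WIDTH

### 4.1 EFFECTIVE DEPTH

Write $L=\log(1/\varepsilon)$, $\lambda=-\log(1-c)$ and $D=L/\lambda$. The next lemma shows that $D$ is the largest depth that matters.

**Lemma 1 (Truncation).** *For every $p$ and $\tau\in(0,1)$, some cascade in $\Pi$ has regret at most $\tau$, total price at most $\log(1/\tau)+3$, and at most $\lceil\log(1/\tau)/\lambda\rceil+\lceil1/c\rceil$ candidates.*

The proof is given in Appendix A.2. For $a\in[0,1]$ and $0\le k\le n$, define

$$g(a)=\tfrac12\big[(1+a)\log(1+a)+(1-a)\log(1-a)\big],\qquad G_n(k)=n\,g(k/n).$$

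The function $g$ increases from $0$ to $\log2$. The *characteristic width* $\rho$ is given by

$$\alpha=\alpha(\lambda)=g^{-1}\big(\min\{\lambda,\log2\}\big),\qquad \rho=\alpha D. \tag{2}$$

For $r\ge\rho$, the *cost exponent* is

$$\chi=2\max\left\{1,\ \frac{G_r(\rho)}{L}-1\right\}. \tag{3}$$

### 4.2 A FUNDAMENTAL LOWER BOUND

Both theorems use the same quantifiers. Fix $\bar c\in(0,1)$ and $\gamma\in(0,1)$. There is $\varepsilon_0(\bar c,\gamma)>0$ such that the statements hold for all $\varepsilon<\varepsilon_0$, all $c\in(0,\bar c]$ and all $\delta\in(0,1/4]$. In particular, $c$ may tend to zero while $\varepsilon$ stays fixed.

**Theorem 1 (Necessary width and cost).** *The following hold both when $\Pi$ contains all cascades and when it contains the prefixes of the single ladder $(B,1,\dots,K)$.*

*(a) If $r\le(1-\gamma)\rho$, there is a pool of at most $D$ candidates, each of price $c$, for which no width-$r$ certifier is $(\varepsilon,\delta)$-correct.*

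*(b) If $r\ge\rho$, there are a pool of at most $D$ candidates, each of price at least $c$, and a law $p$ such that every $(\varepsilon,\delta)$-correct width-$r$ certifier satisfies*

$$\mathbb E_p[N]\ge\varepsilon^{-(1-\gamma)\chi}\log(1/\delta).$$

The proof is given in Appendices A.3–A.5. In the hard pool, each candidate is the only one to solve a certain slice of the traffic, and this slice is just large enough to justify its price. Two environments differ in whether a small mass of queries is solved by no model. If that mass is present, the last stages should be dropped.

We hide the mass with a signed measure whose low-order marginals vanish. The hiding must not leave so many failures at intermediate depths that the cascade stops early. We therefore build the measure from about $\sqrt L$ blocks, each losing mass at the same rate as the cascade.

## 5 WIDTH-OPTIMAL CERTIFICATION

### 5.1 SUBSAMPLE-AND-CERTIFY

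The procedure estimates whether $d$ models all fail from the number of successes among $r$ random ones.

**Lemma 2 (Extrapolation).** *For integers $1\le k\le r\le d$, there is an explicit $f:\{0,\dots,r\}\to\mathbb R$ with the following properties. For every $y\in\{0,1\}^d$ and a uniform $r$-subset $S$ of $[d]$,*

$$\Big|\,\mathbb E f\Big(\sum_{i\in S}y_i\Big)-\mathbf 1\{y=0\}\Big|\le e^{-G_d(k)}.$$

*Moreover, for an absolute constant $C$,*

$$\|f\|_\infty^2\le C(1+k^2/d)^3\exp\big(2\max\{0,\ G_r(k)-2G_d(k)\}\big).$$

The function is defined in Eq. (11), and the proof is given in Appendix B.1.

**Algorithm 1** SUBSAMPLE-AND-CERTIFY

1. Set $A=\log(4/\varepsilon)+4$, $d=\lceil\log(4/\varepsilon)/\lambda\rceil+\lceil1/c\rceil$, and $k=\lceil d\,\alpha(\lambda')\rceil$, where $\lambda'=\log(8A/\varepsilon)/d$.
2. If $r\ge d$, reset $r=d$ and take $f(x)=\mathbf 1\{x=0\}$. Otherwise take $f$ from Lemma 2.
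3. For each ladder, list the prefixes with at most $d$ candidates and total price at most $A-1$. Group them by total price into intervals of length $\varepsilon/4$, and retain the longest prefix in each group.
4. For each ladder, draw
$$N_0=\left\lceil128A^2\|f\|_\infty^2\,\varepsilon^{-2}\log\frac{2J(4A/\varepsilon+1)}{\delta}\right\rceil$$
queries. On each, run a uniform $r$-subset of the ladder's first $d$ candidates. If $K<d$, pad the pool with fictitious candidates that always fail.
5. Estimate $s_i$ by averaging $f(X_i)$, where $X_i$ counts the observed candidate successes within the first $i$ stages. If those stages include $B$, average $(1-Y_B)f(X_i)$ instead.
6. Substitute these estimates in Eq. (1), and return the retained prefix with the smallest estimated loss.

### 5.2 CORRECTNESS AND OPTIMALITY

**Theorem 2 (Sufficient width and cost).** *If $r\ge(1+\gamma)\rho$, then* SUBSAMPLE-AND-CERTIFY *is $(\varepsilon,\delta)$-correct for every pool with candidate prices at least $c$ and every set of $J$ ladders. It uses*

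$$N\le J\,\varepsilon^{-(1+\gamma)\chi}\log(2J/\delta)$$

*queries. If $K\le D$, one batch of queries serves all ladders, and the leading factor $J$ can be dropped.*

The proof is given in Appendix B.2. Together, the theorems show that the smallest width that works for all pools and all cascades is $(1+o(1))\rho$. For one ladder, the minimax number of queries is $\varepsilon^{-(1+o(1))\chi}\log(1/\delta)$. For small pools, the same formula covers the choice of order as well.

**Corollary 1 (Small pools).** *Suppose $K\le D$, $K=\Omega(L)$ and $\log K=o(L)$, and let $\Pi$ contain all cascades. Define $\rho$ and $\chi$ with $L/K$ in place of $\lambda$. Over pools of at most $K$ candidates, the threshold width is $(1+o(1))\rho$. For $r\ge(1+\gamma)\rho$, the minimax number of queries is $\varepsilon^{-(1+o(1))\chi}\log(1/\delta)$.*

The proof is given in Appendix B.3.

## 6 THE THREE PRICE REGIMES

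The quantity $G_r(\rho)$ decreases in $r$ and equals $\rho\log2$ at $r=\rho$. The largest cost exponent is therefore $2\max\{1,\alpha\log2/\lambda-1\}$. It exceeds $2$ exactly when $c<c_1$, where $c_1\approx0.199$ solves $\alpha\log2=2\lambda$.

- **For $c\ge1/2$,** we have $\rho=D$. To first order, the evaluation must be as wide as the cascade is deep.
- **For $c_1\le c<1/2$,** a strictly narrower evaluation suffices. It has the full-feedback exponent $2$ as soon as the decision is identifiable.
- **For $c<c_1$,** identifiability and efficiency have different thresholds. Between them, certification is possible but has exponent greater than $2$.

Table 1: **Values of the closed forms.** These are leading-order worst-case constants, not experimental measurements.

| Price $c$ | Depth $D/L$ | Width $\rho/L$ | Ratio $D/\rho$ | Exponent $\chi$ at $r=\rho$ |
|---|---|---|---|---|
| 0.50 | 1.44 | 1.44 | 1.00 | 2 |
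| 0.30 | 2.80 | 2.21 | 1.27 | 2 |
| 0.10 | 9.49 | 4.28 | 2.22 | 3.9 |
| 0.05 | 19.5 | 6.19 | 3.15 | 6.6 |
| 0.01 | 99.5 | 14.1 | 7.07 | 17.5 |

As $c\to0$, we have $\rho\sim\sqrt{2/c}\,L$. At width $r=xD$ with $x\in(0,1]$ fixed, the exponent tends to $2\max\{1,(1-x)/x\}$. This is the population recovery exponent of Polyanskiy et al. (2017). Cheap cascades thus become identifiable at width about $\sqrt{2/c}\,L$, but reach exponent $2$ only at width about $L/(2c)$.

## 7 CONCLUSION AND LIMITATIONS

The serving price determines how much same-query feedback a cascade needs. We found the exact first-order width at which certification becomes possible, and the exact cost exponent above that width.

The results are worst-case and asymptotic in $\varepsilon$. They assume binary outcomes and a perfect verifier. The width is a hard cap on each query, since a cap on the average number of calls could be met by occasional full evaluations. When all orders are allowed in a pool with more than $D$ candidates, the width threshold remains sharp, but we do not determine how the number of queries depends on $K$.

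## A SUPPLEMENTARY MATERIAL FOR SECTION 4

### A.1 Conventions and elementary facts

Limits are taken as $\varepsilon\to0$, uniformly over $c\le\bar c$, $\delta$ and $r$. Implied constants may depend on $\bar c$ and on fixed slack parameters. A subscript $S$ on a measure denotes its marginal on the coordinates in $S$.

**(F1)** We have $g'=\operatorname{artanh}$ and $g(a)=\sum_{i\ge1}a^{2i}/(2i(2i-1))$. Thus $g(a)/a^2$ is continuous on $[0,1]$ and increases from $1/2$ to $\log2$. In particular, $g(a')/g(a)\to1$ uniformly as $a'/a\to1$. If $a=\tanh v$, then $g(a)=av-\log\cosh v$.

**(F2)** The function $\alpha(\lambda)$ is concave and nondecreasing, and it vanishes at $0$. Multiplying $\lambda$ by $1+o(1)$ therefore multiplies $\alpha$ by $1+o(1)$. By (F1), the quantities $\alpha^2$, $\lambda$ and $c$ are of the same order. Hence $\rho=\Omega(L)$.

**(F3)** For $a\in[0,1)$,

$$-\log\frac{1+\sqrt{1-a^2}}2\ge\frac{g(a)}2.$$

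Both sides vanish at $0$. With $a=\tanh v$, the derivative of the left side is at least $a/(2\sqrt{1-a^2})=\frac12\sinh v\ge\frac12v=\frac12g'(a)$.

### A.2 Proof of Lemma 1

Let $\sigma$ be optimal in $\Pi$, with length $n$, and put $T_k=\sum_{i>k}c_{\sigma_i}s_{i-1}+s_n$. The prefix of length $k$ belongs to $\Pi$ and has regret $s_k-T_k$. Therefore $T_k\le s_k$, and

$$T_{k+1}=T_k-c_{\sigma_{k+1}}s_k\le(1-c_{\sigma_{k+1}})T_k,\qquad T_0\le1.$$

Let $i$ be the first index with $\prod_{j\le i}(1-c_{\sigma_j})\le\tau$. Let $k$ be the first index with $\sum_{i<j\le k}c_{\sigma_j}\ge1$.

Stages $1,\dots,i$ contain at most $\lceil\log(1/\tau)/\lambda\rceil$ candidates and have total price at most $\log(1/\tau)+1$. Stages $i+1,\dots,k$ contain at most $\lceil1/c\rceil$ candidates and have total price at most $2$.

If $i$ or $k$ does not exist, then $\sigma$ itself meets the stated bounds. Otherwise the prefix of length $k$ meets them, and its regret is at most

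$$s_k\le\sum_{i<j\le k}c_{\sigma_j}s_{j-1}\le T_i\le\tau. \qquad\square$$

### A.3 A signed measure on one block

**Lemma 3.** *Let $b,\ell$ be positive integers, let $m=\lceil\sqrt b\rceil$, and suppose $\ell+2m\le b$. There is a real signed measure $\psi$ on $\{0,1\}^b$ such that:*

*(i) $\psi_S=0$ whenever $|S|<\ell$.*

*(ii) For each $v\ge0$, there is a probability law $\nu^v$ on $\{0,1\}^b$ satisfying $|\psi_S|\le e^{-\ell v}(\cosh v)^{|S|}\nu^v_S$ pointwise, for every $S$. It is a mixture of i.i.d. laws, each with failure probability at most $(1+1/\cosh v)/2$.*

*(iii) $\|\psi\|_1\le e^{-G_b(\ell)}$ and $\psi(0)\ge\frac12e^{-2G_b(\ell+2m)}$.*

*Proof.* Put $H(\varphi)=\frac1m\big(\sum_{j=0}^{m-1}e^{\mathrm ij\varphi}\big)^2$ and $\theta(\varphi)=\sin^2(\varphi/2)$. Define

$$\psi(y)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i\ell\varphi}H(\varphi)\prod_{j=1}^b\theta(\varphi)^{y_j}\big(1-\theta(\varphi)\big)^{1-y_j}\,d\varphi. \tag{4}$$

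The substitution $\varphi\mapsto-\varphi$ shows that $\psi$ is real. Its marginal $\psi_S$ is given by the same integral, with the product restricted to $S$. That product is a trigonometric polynomial of degree at most $|S|$. All frequencies of $e^{\mathrm i\ell\varphi}H(\varphi)$ are at least $\ell$, which proves (i).

The integrand is entire and $2\pi$-periodic, so we may replace $\varphi$ by $\varphi+\mathrm iv$. On this line,

$$|\theta|=\sin^2(\varphi/2)+\sinh^2(v/2),\qquad|1-\theta|=\cos^2(\varphi/2)+\sinh^2(v/2).$$

These two numbers sum to $\cosh v$, and the second is at most $(1+\cosh v)/2$. By Parseval's identity, the mean of $|H(\varphi+\mathrm iv)|$ over a period is $\frac1m\sum_{j<m}e^{-2jv}\le1$.

To define $\nu^v$, draw $\varphi$ with density proportional to $|H(\varphi+\mathrm iv)|$. Then draw i.i.d. coordinates with success probability $|\theta|/\cosh v$. Taking absolute values inside the integral proves (ii).

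Apply (ii) with $S=[b]$ and $\tanh v=\ell/b$. By (F1), this gives the bound on $\|\psi\|_1$.

Finally, $\cos^{2b}(\varphi/2)=4^{-b}\sum_j\binom{2b}{b+j}e^{\mathrm ij\varphi}$. The coefficients of $H$ are nonnegative, sum to $m$, and lie at frequencies below $2m$. Hence

$$\psi(0)\ge m\,4^{-b}\binom{2b}{b+\ell+2m}\ge\frac m{2\sqrt b}\,e^{-2G_b(\ell+2m)}.$$

The last step uses the standard bound $\binom nj\ge e^{nh(j/n)}/\sqrt{2n}$, where $h$ is the binary entropy in nats. $\square$

### A.4 Two environments that require different cascades

**Parameters.** Fix $\xi\in(0,1/10)$, to be chosen small in terms of $\gamma$. Set

$$I=\lceil\sqrt L\rceil,\quad b=\lfloor(1-3\xi)D/I\rfloor,\quad n=Ib,\quad\ell=\lfloor\alpha b\rfloor-2\lceil\sqrt b\rceil,$$

$$M=\lceil1/c\rceil,\quad K=n+2b+M,\quad q=(1-c)^{1+\xi},\quad\beta=\xi(1-\bar c).$$

Then $\lambda b=\Theta(\sqrt L)$. By (F2), $\alpha\sqrt b\to\infty$, so $\ell=(1-o(1))\alpha b$. For small $\varepsilon$ it follows that

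$$I\ell=(1-3\xi-o(1))\rho,\qquad K=(1+o(1))n\le D,\qquad q^K\ge\varepsilon^{1-2\xi}e^{-O(\sqrt L)}. \tag{5}$$

Since $(1-c)^\xi\le1-\xi c$, we also have $1-q\ge(1+\beta)c$.

**The hidden measure.** Take $\psi$ from Lemma 3. By (F1) and $g(\alpha)\le\lambda$,

$$\psi(0)e^{G_b(\ell)}\ge\tfrac12e^{-(1+o(1))b\,g(\alpha)}\ge q^b$$

for small $\varepsilon$. Thus $z=q^b/\psi(0)$ satisfies $z\le e^{G_b(\ell)}\le e^{\lambda b}$. The measure $z\psi$ has $\ell_1$ norm at most $1$ and has mass exactly $q^b$ at $0$.

Let $\Psi=(z\psi)^{\otimes I}$ on candidates $1,\dots,n$, extended so that all later candidates fail. It has total mass $0$, and it satisfies $\|\Psi\|_1\le1$ and $\Psi(0)=q^n$.

Let $F_k$ be the event that candidates $1,\dots,k$ all fail. For $k<n$, the product structure gives $|\Psi|(F_k)\le q^{b\lfloor k/b\rfloor}$. For $k\ge n$, we have $(|\Psi|-\Psi)(F_k)=0$, because $\Psi(0)>0$. Therefore

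$$(|\Psi|-\Psi)(F_k)\le2q^{k-b}\qquad(0\le k\le K). \tag{6}$$

**The environments.** The incumbent has price $0$ and always fails. Every candidate has price $c$. Under the law $\mu$, exactly one candidate succeeds: candidate $j<K$ with probability $(1-q)q^{j-1}$, and candidate $K$ with probability $q^{K-1}$.

Let $\nu$ be either the zero measure or a probability law satisfying

$$\nu(F_k)\le q^k\qquad(0\le k\le K). \tag{7}$$

In the second case, we also require that all candidates after the first $n$ fail under $\nu$. Put $w=\beta q^b/20$ and $\bar w=w(\|\Psi\|_1+\|\nu\|_1)\le\beta/10$. Define two probability laws by

$$p^\pm=(1-\bar w)\mu+w\big(\nu+|\Psi|\pm\Psi\big). \tag{8}$$

Call the last $M$ candidates the *tail*. Call a cascade *long* if it contains at least $M/2$ of them.

**Lemma 4.** *For small $\varepsilon$, every cascade that is not long has regret greater than $\varepsilon$ under $p^-$. Every long cascade has regret greater than $\varepsilon$ under $p^+$.*

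*Proof.* By Eqs. (6)–(8), $p^-(F_k)\le(1+3\beta/20)q^k$. Given a cascade, append its missing candidates in increasing order. When $j$ is appended, all candidates with smaller indices are already present. So $j$ is reached with probability at most $p^-(F_{j-1})$. It rescues at least the queries that only $j$ solves. Under $p^-$, this step lowers the loss by at least

$$cq^{j-1}\big[(1-\beta/10)(1+\beta)-(1+3\beta/20)\big]\ge\tfrac\beta2cq^{j-1}.$$

A cascade that is not long misses more than $M/2$ candidates. Its regret is therefore at least $\beta q^K/4$, which exceeds $\varepsilon$ by Eq. (5).

Under $p^+$, all models fail with probability $u\ge2wq^n=\beta q^{n+b}/10$. Delete the tail from a long cascade. This saves at least $cM/2\ge1/2$ on each query that all models fail. It does not increase the loss on any other query that the whole tail fails.

The remaining queries have probability at most $q^{n+2b}$, and the loss on each rises by at most $1+cK=O(L)$. Since $Lq^b\to0$, the regret is at least

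$$u/2-O(L)\,q^{n+2b}\ge u/4>\varepsilon.$$

Both modifications send prefixes of $(B,1,\dots,K)$ to prefixes of that ladder. The argument thus covers both choices of $\Pi$. $\square$

An $(\varepsilon,\delta)$-correct certifier must therefore return a long cascade with probability at least $1-\delta$ under $p^-$, and with probability at most $\delta$ under $p^+$.

### A.5 Proof of Theorem 1

Condition on the earlier rounds. The transcript of the next round reveals a set $S$ with $|S|\le r$, together with outcomes $y_S$. Its probability is $p_S(y_S)$ times a factor that does not depend on $p$. This remains true when $S$ is chosen adaptively within the query.

**Part (a).** Take $\nu=0$ and $3\xi<\gamma$. By Eq. (5), $r<I\ell$. Every $S$ with $|S|\le r$ then meets some block in fewer than $\ell$ coordinates, so $\Psi_S=0$ by Lemma 3(i). The entire transcript has the same law under $p^+$ and $p^-$. By Lemma 4, no certifier can be correct under both.

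**Part (b), when $G_r(\rho)<2L$.** Here $\chi=2$. Keep the same incumbent, and use one candidate with price $\bar c$ and success probability $\bar c\pm2\varepsilon$. Making the wrong choice about this candidate has regret $2\varepsilon$. Each round supplies $O(\varepsilon^2)$ of KL divergence.

The chain rule and data processing (Kaufmann et al., 2016) show that the total expected divergence must be at least $\mathrm{kl}(1-\delta,\delta)=\Omega(\log(1/\delta))$. Hence $\mathbb E[N]=\Omega(\varepsilon^{-2}\log(1/\delta))$.

**Part (b), when $G_r(\rho)\ge2L$.** Put $a=\rho/r$ and $a'=I\ell/r<1$, and let $\tanh v=a'$. By (F1) and Eq. (5), we can choose $\xi$ so that

$$g(a')\ge\max\{0.9,\ 1-\gamma/4\}\,g(a) \tag{9}$$

for small $\varepsilon$. Take $\nu=(\nu^v)^{\otimes I}$ on the first $n$ candidates, with all later candidates failing.

We first verify Eq. (7). The case assumption says that $g(a)\ge2\lambda a/\alpha$. By (F1), $g(a)\le a^2\log2$ and $\lambda\ge\alpha^2/2$. These three inequalities give $a/\alpha\ge1/\log2$, and so $g(a)/2\ge\lambda/\log2$.

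By Lemma 3(ii), (F3) and Eq. (9), every failure probability in the mixture $\nu^v$ is at most $e^{-g(a')/2}\le e^{-1.29\lambda}$. Thus

$$\nu(F_k)\le e^{-1.29\lambda\min\{k,n\}}\le q^k\qquad(k\le K),$$

because $K=(1+o(1))n$ and $\xi<1/10$.

Next, apply Lemma 3(ii) in every block. Since $z^I\le e^{\lambda n}\le e^L$, every $S$ with $|S|\le r$ satisfies

$$|\Psi_S|\le e^Le^{-I\ell v}(\cosh v)^r\,\nu_S=\zeta\,\nu_S,\qquad\zeta=e^{L-G_r(I\ell)}.$$

Consequently $|p^+_S-p^-_S|\le2\zeta p^-_S$. Using Eq. (9) and $G_r(\rho)\ge2L$,

$$G_r(I\ell)-L\ge(1-\gamma/2)\big(G_r(\rho)-L\big),\qquad\text{so}\qquad\zeta^2\le\varepsilon^{(1-\gamma/2)\chi}.$$

The likelihood ratio $R$ of one round has mean $1$ under $p^-$ and satisfies $|R-1|\le2\zeta\le1/2$. On this range, $-\log R\le1-R+(R-1)^2$. Each round therefore supplies at most $4\zeta^2$ of KL divergence. By Lemma 4 and the same change of measure,

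$$4\zeta^2\,\mathbb E_{p^-}[N]\ge\mathrm{kl}(1-\delta,\delta).$$

This proves the claim for small $\varepsilon$. $\square$

## B SUPPLEMENTARY MATERIAL FOR SECTION 5

### B.1 Proof of Lemma 2

For $0\le j\le n$, define the discrete Chebyshev polynomial

$$Q_j^{n}(x)=\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}i\frac{\binom xi}{\binom ni}.$$

These are the Hahn polynomials with both parameters zero (Koekoek et al., 2010, §9.5). They satisfy $Q_j^n(0)=1$ and are orthogonal for counting measure on $\{0,\dots,n\}$. The squared norm of $Q_j^n$ is $1/w_j(n)$, where

$$w_j(n)=\frac{2j+1}{n+j+1}\Lambda_j(n)=\Lambda_j(n)-\Lambda_{j+1}(n),\qquad\Lambda_j(n)=\prod_{i=0}^{j-1}\frac{n-i}{n+i+1}.$$

Write $\Lambda_j(n)=\frac n{n+j}\exp\big(-2\sum_{i<j}\operatorname{artanh}(i/n)\big)$. Comparing the sum with an integral gives

$$\tfrac12e^{-2G_n(j)}\le\Lambda_j(n)\le e^{-2G_n(j-1)}\qquad(1\le j\le n). \tag{10}$$

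Define

$$f=\sum_{j=0}^kw_j(d)\,Q_j^r. \tag{11}$$

**Bias.** Let $x=\sum_iy_i$ and $X=\sum_{i\in S}y_i$. For $i\le r$, we have $\mathbb E\binom Xi/\binom ri=\binom xi/\binom di$. Hence $\mathbb EQ_j^r(X)=Q_j^d(x)$ for $j\le r$.

The orthogonal expansion of $\mathbf 1\{x=0\}$ is $\sum_{j\le d}w_j(d)Q_j^d(x)$. Up to sign, the bias is therefore $\sum_{j>k}w_j(d)Q_j^d(x)$. Its squared supremum is at most its squared $\ell_2$ norm, which equals

$$\sum_{j>k}w_j(d)=\Lambda_{k+1}(d)\le e^{-2G_d(k)}.$$

**Size.** By orthogonality, $\|f\|_\infty^2\le\sum_{j\le k}w_j(d)^2/w_j(r)$. The term $j=0$ is at most $1/(d+1)$. For $j\ge1$, Eq. (10) gives

$$\frac{w_j(d)^2}{w_j(r)}\le\frac{2(2j+1)}{d+1}\,e^{2\Phi(j)}\,e^{4[G_d(j)-G_d(j-1)]},\qquad\Phi=G_r-2G_d.$$

We bound the three factors in turn.

First, $\sum_{j\le k}(2j+1)/(d+1)=(k+1)^2/(d+1)\le1+k^2/d$.

Second,

$$\Phi'(t)=\sum_{i\ge1}\frac{t^{2i-1}}{2i-1}\big(r^{1-2i}-2d^{1-2i}\big).$$

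If all the coefficients are negative, then $\Phi$ decreases. Otherwise they are negative before some index $i_0$ and nonnegative from $i_0$ on, so $\Phi'(t)/t^{2i_0-1}$ is nondecreasing. In either case, $\Phi$ attains its maximum over $[0,k]$ at an endpoint. Thus $\Phi(j)\le\max\{0,\Phi(k)\}$.

Third, if $k\le d/2$, then $G_d(j)-G_d(j-1)\le\operatorname{artanh}(1/2)<1$. If $k>d/2$, this difference is at most $\frac12\int_0^1\log(2d/t)\,dt=\frac12\log(2ed)$, and $d\le4k^2/d$. In both cases the last factor is $O((1+k^2/d)^2)$.

Multiplying the three bounds proves the lemma. $\square$

### B.2 Proof of Theorem 2

We have $d=(1+o(1))D$ and $\lambda'=(1+o(1))\lambda$. By (F2),

$$k=(1+o(1))\rho\le r,\qquad k^2/d=O(L).$$

The algorithm is therefore well defined. If $r<d$, then $k<d$, so $\lambda'<\log2$ and $G_d(k)\ge d\lambda'=\log(8A/\varepsilon)$.

**Correctness.** Apply Lemma 1 with $\tau=\varepsilon/4$. Some prefix listed in Step 3 has regret at most $\varepsilon/4$. Extending a cascade raises its loss by at most the added price. Hence some retained prefix has regret at most $\varepsilon/2$. At most $J(4A/\varepsilon+1)$ prefixes are retained.

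To analyze the estimate of $s_i$, apply Lemma 2 to the outcomes of the ladder's first $d$ candidates, with every coordinate outside the first $i$ stages set to zero. The bias is at most $\varepsilon/(8A)$, conditionally on the query. The same bound holds after multiplying by $1-Y_B$. When $r=d$, there is no bias.

The weights in Eq. (1) sum to at most $A$. Each loss estimate therefore has bias at most $\varepsilon/8$. It is an average of $N_0$ independent terms, each bounded in absolute value by $A\|f\|_\infty$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all retained losses are estimated to within $\varepsilon/4$. On this event the output has regret at most $\varepsilon$.

**Cost.** If $r=d$, then $\|f\|_\infty=1$ and $N_0\le L^{O(1)}\varepsilon^{-2}\log(2J/\delta)$. This suffices because $\chi\ge2$. Otherwise, Lemma 2 and $G_d(k)\ge L$ give

$$N_0\le L^{O(1)}\exp\big(2\max\{L,\ G_r(k)-L\}\big)\log(2J/\delta).$$

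By (F1), $G_r(k)=(1+o(1))G_r(\rho)$. Also $G_r(\rho)\le\chi L$ by Eq. (3). Hence $N_0\le\varepsilon^{-(1+o(1))\chi}\log(2J/\delta)$, and $N=JN_0$.

If $K\le D$, then $K\le d$, so all ladders subsample the same padded pool. The union bound does not need independence between ladders, and one batch of $N_0$ queries suffices. $\square$

### B.3 Proof of Corollary 1

Put $c'=1-e^{-L/K}$. The assumptions imply that $c'\ge c$, that $c'$ is bounded away from $1$, and that its effective depth is $K$. Theorem 1 at price $c'$ gives both lower bounds.

For the upper bounds, run Algorithm 1 with $d=K$ and one shared batch. No cascade contains more than $K$ candidates, and Lemma 1 still supplies the bound on total price. The argument of Appendix B.2 then applies with $L/K$ in place of $\lambda$. Finally, $\log J=O(K\log K)=\varepsilon^{-o(1)}$, so the union bound over all ladders does not change the exponent. $\square$
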